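# The Distributed Experts Problem with $\ell_p$ Costs Takes $\lceil p/2\rceil$ Rounds a Day

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed experts problem, the cost of each of $n$ experts on each of $T$ days is the $\ell_p$ norm of its costs on $s$ servers. For $2<p\le\infty$, Jia et al. achieve average regret $R$ with $\tilde O(n/R^2+Ts)$ bits in the broadcast model. Their protocols poll the servers one after another, which takes $s$ rounds every day. We determine how far this interaction can be reduced. With many experts and little server memory, the optimal communication with $r$ rounds a day is

$$\tilde\Theta\Big(\frac{n}{R^2}\cdot\min\{s,R^{-p}\}^{\max\{0,\;1/r-2/p\}}\Big).$$

Their communication bound therefore needs exactly $\lceil p/2\rceil$ rounds a day for finite $p$, and $\Theta(\log s/\log\log s)$ rounds for the maximum. We also determine, up to logarithmic factors, how the penalty for using fewer rounds decays as server memory grows. The lower bounds hold for i.i.d. days, and the matching protocols withstand a strong adaptive adversary.

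## 1 Introduction

In prediction with expert advice, a learner follows one of $n$ experts on each of $T$ days and competes with the best fixed expert. When all costs are visible, the Exponential Weights Algorithm (EWA) has optimal average regret $O(\sqrt{\log n/T})$ (Arora et al., 2012).

Jia et al. (2024) introduced a version in which the costs are spread over $s$ servers and the learner is a coordinator who pays for communication. They achieve regret $R$ with $\tilde O(n/R^2+Ts)$ bits when local costs are aggregated by their sum. In the broadcast model they get the same bound for the maximum and for $\ell_p$ norms with $p>2$. They also give a nearly matching lower bound for servers that keep $M=O(\frac{n}{sTR^2}+1)$ memory between days.

These equal bit counts conceal a large difference in latency. For the sum, all servers speak at once. For the maximum and the $\ell_p$ norms, each server must hear its predecessors before it knows what to say, so every day takes $s$ sequential rounds. How many of these rounds are necessary, and what is the price of using fewer?

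We answer both questions. For protocols with $r$ rounds a day, put

$$b=\frac{n}{TR^2},\qquad \alpha=\max\Big\{0,\frac1r-\frac2p\Big\},\qquad m_*=\min\Big\{s,\;R^{-p},\;\Big(\frac bM\Big)^{1/(1-\alpha)}\Big\}. \tag{1}$$

The second entry of the minimum is omitted if $p=\infty$, and the third if $M=0$ or $\alpha=1$. Up to logarithmic factors, $b$ is the number of experts that Jia et al. sample each day. Tables 1 and 2 summarize the results.

**Table 1.** Communication with $r$ rounds a day, for $2\le p\le\infty$. Here $c>0$ is a small constant.

| Server memory | Lower bound | Upper bound |
|---|---|---|
| $M=O(b/s+1)$, as in Jia et al. | $\tilde\Omega(\frac{n}{R^2}\min\{s,R^{-p}\}^\alpha)-O(\frac n{R^2}+Ts)$ | $\tilde O(\frac{n}{R^2}\min\{s,R^{-p}\}^\alpha+Ts)$ |
| $M\le cb/2$ | $\tilde\Omega(\frac{n}{R^2}m_*^\alpha)$ | $\tilde O(\frac{n}{R^2}m_*^\alpha+Ts^3)$ |
| $M\ge (b+1)\,\mathrm{polylog}(nsT)$ | – | $\tilde O(\frac n{R^2}+Ts)$, with $r=1$ |

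**Table 2.** The optimal overhead over $n/R^2$, up to logarithmic factors, when $m_*=s\le b$.

| Aggregation | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $\ell_2$ | 1 | 1 | 1 | 1 |
| $\ell_4$ | $s^{1/2}$ | 1 | 1 | 1 |
| $\ell_6$ | $s^{2/3}$ | $s^{1/6}$ | 1 | 1 |
| $\ell_8$ | $s^{3/4}$ | $s^{1/4}$ | $s^{1/12}$ | 1 |
| max | $s$ | $s^{1/2}$ | $s^{1/3}$ | $s^{1/4}$ |

For finite $p$, the $s$ daily rounds can thus be cut to the constant $\lceil p/2\rceil$, and removing one more costs a polynomial factor. The last row of Table 1 shows that a lower bound of this kind needs a memory restriction. We do not claim that the additive terms $Ts$ and $Ts^3$ are optimal. They are of lower order when $b\ge s$ and $b\ge s^3$, respectively.

## 2 Related Work

**Distributed experts.** Kanade et al. (2012) study the case in which each day's costs arrive at one server. Our model is that of Jia et al. (2024), whose lower bound builds on Srinivas et al. (2022) and is insensitive to rounds. Woodruff and Zhou (2026) give a message-passing protocol for $\ell_p$ costs with $\tilde O(\frac{n+s}{R^2}\max\{1,s^{1-2/p}\})$ bits, under a normalization that bounds each local cost. Their exponent is our $\alpha$ at $r=1$. We know of no earlier bound for this problem that trades daily rounds against bits.

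**Rounds in the broadcast model.** The closest lower bound is due to Braverman and Oshman (2017): set disjointness for $s$ players on $n$ elements needs $\tilde\Omega(ns^{1/r}/r^4)$ bits in $r$ rounds, which is nearly tight. We follow them in using geometrically spaced densities, one for each round. Their theorem does not directly transfer to experts. Repeating an instance on every day gives the protocol $rT$ rounds, and yields no factor $1/R^2$. Our Theorem 5.5 is linear in the information revealed and weighs each round separately. These two features give the factor $1/R^2$ and the dependence on memory. We also hide the relevant servers among decoys to waste the first round, an idea found in Alon et al. (2015) and Assadi et al. (2022).

**Information-theoretic tools.** We use the direct-sum conditioning of Bar-Yossef et al. (2004) and Barak et al. (2010). We also use an inequality of Jayram (2009), which underlies the distributed data processing inequality of Braverman et al. (2016). Averaging divergences over a planted coordinate follows Shamir (2014).

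**Sampling and delay.** Our estimator starts from the exponential embedding of $\ell_p$ into $\ell_\infty$ used by Jia et al. Woodruff and Zhou combine this embedding with thresholds and subsampling. Sampling fine scales less often is the multilevel Monte Carlo principle (Giles, 2008), applied to distributed norms by Woodruff, Xie and Zhou (2026). We handle delay as in Weinberger and Ordentlich (2002), and our covering step is a form of element sampling (Demaine et al., 2014).

## 3 Preliminaries and Notation

Throughout, $n,s\ge2$ and $p\in[2,\infty]$ is fixed. Constants may depend on $p$ but not on $r$. We write $\kappa=\lceil\log_2(nsT)\rceil$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $\kappa^{O(1)}$. Entropy, information and KL divergence are in nats. The squared Hellinger distance is $h^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2=1-\sum\sqrt{PQ}$.

### 3.1 Distributed Experts with Bounded Rounds

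On day $t$ the coordinator selects an expert $i_t$, and server $j$ receives costs $l^t_{i,j}\ge0$ for $i\in[n]$. The cost of expert $i$ is $l_i^t=\|(l^t_{i,1},\dots,l^t_{i,s})\|_p$, which is promised to lie in $[0,1]$. The regret is $\frac1T\big(\sum_t l^t_{i_t}-\min_i\sum_t l_i^t\big)$.

**Rounds.** After the costs arrive there are $r$ rounds. In each, the coordinator broadcasts a message, and then all servers broadcast simultaneously. Messages are self-delimiting: given the public coins and earlier broadcasts, the strings that a server might send form a prefix-free set. This set may consist of the empty string alone, so a server that is not addressed pays nothing.

**Memory.** At the end of a day, each server stores a string of $M$ bits and loses access to that day's costs. The coordinator's memory is unlimited.

Our lower bounds allow public and private coins, free coordinator messages, and free access for servers to all past broadcasts. Our protocols use only private coins and need neither of the other two allowances.

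### 3.2 Protocols on Bits

A *$k$-round protocol on $g$ bits* has $g$ players. Player $j$ holds a bit $x_j$ and private coins, and in each round all players broadcast simultaneously. We write $\Pi_u$ for the messages of round $u$, $\Pi(x)$ for the law of the transcript on input $x$, and $e_j$ for the $j$-th unit vector.

## 4 Proposed Algorithms

### 4.1 Overview

We reduce cost estimation to queries of the form "does any server exceed this threshold?" A threshold near $\mu^{-1/p}$ is exceeded by at most $\mu$ servers in expectation, and such a query can be answered in $r$ rounds with $\tilde O(\mu^{1/r})$ bits. It contributes only about $\mu^{-1/p}$ to the cost, so it can be asked less often by a factor $\mu^{2/p}$. The product $\mu^{1/r-2/p}$ explains the exponent $\alpha$.

Let $A$ be a sufficiently large absolute integer constant. All upper bounds assume $A\kappa^3/T\le R^2\le1$. Set

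$$\rho=\frac{A\kappa^3}{TR^2},\qquad J=\Big\lceil\log_2\frac{24}R\Big\rceil,\qquad d=\lceil\log_2s\rceil,\qquad \eta=\frac{8(d+1)\ln n}{TR}.$$

We may assume $r\le d$, since $s^\alpha\le2$ already at $r=d$. The *scales* are $v=2^{-J},2^{-J+1},\dots,2^{J-1}$. For each scale let

$$\rho_v=\rho\min\{1,v^2\},\qquad \mu_v=\min\{s,\max\{1,v^{-p}\}\},\qquad N_v=\lceil6n\rho_v+A\kappa\rceil,$$

with $\mu_v=s$ if $p=\infty$.

### 4.2 Threshold EWA (TEWA)

**Algorithm 1: TEWA.** The coordinator keeps $d+1$ copies of EWA with learning rate $\eta$. On day $t$:

1. It draws $i_t$ from the distribution $w_t$ of copy $t\bmod(d+1)$.
2. Independently for each expert $i$ and scale $v$, with probability $\rho_v$ it broadcasts a *query* $(i,v,\tau)$. Here $\tau$ is uniform on $\{v(1+k4^{-J}):1\le k\le4^J\}$.
3. Server $j$ *holds* this query with probability $1-\exp(-(l^t_{i,j}/\tau)^p)$, independently. For $p=\infty$ it holds the query if $l^t_{i,j}>\tau$. A query is *positive* if some server holds it.
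4. For all scales in parallel, the positive queries are found by $\mathrm{Union}([s],r,\mu_v)$.
5. The same copy of EWA is updated with

$$\hat l_i^t=\frac1{\Gamma(1-1/p)}\sum_v\frac v{\rho_v}\,\mathbf 1[\text{a query for }(i,v)\text{ was issued and is positive}].$$

**Algorithm 2: $\mathrm{Union}(G,k,\mu)$.** In step $u=1,\dots,k$, every server in $G$ considers the queries that it holds and that nobody has yet announced. It announces each independently with probability $\mu^{u/k-1}$.

The last step has probability 1, so every query held in $G$ is announced. We prove the following in Section B.1.

**Theorem 4.1.** *TEWA uses $r$ rounds a day and no server memory. Its communication is $\tilde O(\frac n{R^2}\min\{s,R^{-p}\}^\alpha+Ts)$, both in expectation and with probability at least $1-(nsT)^{-2}$.*

### 4.3 TEWA with Deferral (TEWA-D)

Servers with memory can finish a day's queries later. Let $W=\lfloor M/(A\kappa^3)\rfloor$. Since $J=O(\kappa)$, a server can store $W$ expert indices for each scale and each of the last $d$ days. At scale $v$, the following procedure can replace Step 4 if $N_v\le W$, or if $r\ge2$ and $W\ge1$.

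**Algorithm 3: Defer.** If $N_v\le W$, go to Step 4. Otherwise let $g=\lceil2N_v/W\rceil$ and $z=A\kappa g^2$.

1. The coordinator pads the list of queries to length $N_v$ with dummies that nobody holds. It broadcasts $z$ independent uniform draws from the list. In round 1, each server reports which draws it holds.
2. Starting from $G=\emptyset$, the coordinator repeatedly adds a server that holds at least $z/g$ draws held by no member of $G$. It stops when there is none, so $|G|\le g$.
3. The coordinator names $G$, and rounds $2,\dots,r$ run $\mathrm{Union}(G,r-1,g)$.
4. Each server stores the unannounced queries that it holds. These are resolved by $\mathrm{Union}([s],d,s)$, with one step in the first round of each of the next $d$ days.

Queries beyond the capacities $N_v$ and $W$ are discarded. Answers arrive by the end of day $t+d$, before the relevant copy of EWA is used again. TEWA-D chooses between Union and Defer at each scale as specified in Section B.2.

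**Theorem 4.2.** *The following hold in expectation and with probability at least $1-(nsT)^{-2}$.*

*(a) If $1\le M\le b$, TEWA-D uses $r$ rounds a day and $\tilde O(\frac n{R^2}m_*^\alpha+Ts^3)$ bits.*

*(b) If $M\ge A^3\kappa^6(b+1)$, it uses one round a day and $\tilde O(\frac n{R^2}+Ts)$ bits.*

## 5 Formal Guarantees

### 5.1 Upper Bound

**Theorem 5.1.** *Against a strong adaptive adversary, TEWA and TEWA-D have regret at most $R$ with probability at least $1-(nsT)^{-2}$.*

The proof is in Section B.3.

### 5.2 Lower Bound

Our main result holds for every amount of memory.

**Theorem 5.2.** *There is $c=c(p)\in(0,1]$ with the following property. Let $T^{-1/2}\le R\le1/192$. Consider a protocol with $r$ rounds a day and $M$ bits of memory per server. Suppose that on every fixed cost stream it has regret at most $R$ with probability at least $2/3$, and sends at most $C$ bits in expectation. Then for every real $m$ with $1\le m\le\min\{s,R^{-p}\}$,*

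$$C+TmM\ \ge\ c\cdot\frac n{R^2}\cdot\max\Big\{1,\frac{m^\alpha}r\Big\}.$$

In the next two corollaries, assume $\sqrt{A\kappa^3/T}\le R\le1/192$.

**Corollary 5.3.** *If $M\le cb/2$, then $C=\tilde\Omega(\frac n{R^2}m_*^\alpha)$. This is optimal up to logarithmic factors if $b\ge s^3$, and also if $b\ge s$ and $M=O(b/s)$.*

**Corollary 5.4.** *Fix $\zeta>0$. Let $s\to\infty$ with $n,T\le s^{O(1)}$, $b\ge s$, $R\le s^{-\zeta}$ and $M\le bs^{-\zeta}$. For finite $p$, communication $\tilde O(n/R^2+Ts)$ is achievable if and only if $r\ge\lceil p/2\rceil$. For the maximum, it is achievable if and only if $r=\Omega(\log s/\log\log s)$.*

The main tool bounds how well a protocol with few rounds can detect a single 1.

**Theorem 5.5.** *Let $\Pi$ be a $k$-round protocol on $g$ bits. Suppose that $q_1\le1/10$, that $q_{u+1}\le q_u/10$ for $u\in[k]$, and that $q_{k+1}=1/g$. Let $I_u=I(X;\Pi_u\mid\Pi_{<u})$, computed with $X\sim\mathrm{Bernoulli}(q_u)^{\otimes g}$. Then*

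$$\frac1g\sum_{j=1}^gh^2\big(\Pi(0),\Pi(e_j)\big)\ \le\ 768\sum_{u=1}^k\frac{q_{u+1}}{q_u}\,I_u .$$

Informally, if the first $u-1$ rounds reveal little, the players cannot yet tell the zero input from an input of density $q_u$. Anything that a lone holder of a 1 would say in round $u$ is then said by $gq_u$ players on the denser input, and is paid for there.

In our hard stream, the best expert has a zero cost vector slightly more often than the others, and a vector with a single nonzero entry slightly less often. We treat the stored strings as round $r+1$. By itself this would give the protocol an extra round. We take that round back by hiding the informative servers among $K\approx m^{1/r}$ groups, which dilutes the first round by a factor $K$. The proofs are in Sections B.4–B.6.

## Appendix A Preliminaries

### A.1 Strong Adaptive Adversaries

A strong adaptive adversary chooses the costs of day $t$ after seeing $w_t$ and all messages and coins of earlier days. It does not see the coins of day $t$.

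### A.2 Exponential Weights and Concentration

**Lemma A.1** (see Jia et al., 2024, Lemma B.2). *For nonnegative vectors $\hat l^t$, the distributions $w_t(i)\propto\exp(-\eta\sum_{t'<t}\hat l_i^{t'})$ satisfy*

$$\sum_t\langle w_t,\hat l^t\rangle-\min_i\sum_t\hat l^t_i\le\frac{\ln n}\eta+\frac\eta2\sum_t\sum_iw_t(i)(\hat l_i^t)^2 .$$

We use two Chernoff bounds for a sum $S$ of independent indicators: $\Pr[S\ge y]\le2^{-y}$ for $y\ge6\,\mathbb ES$, and $\Pr[S\le\mathbb ES/2]\le e^{-\mathbb ES/8}$.

We also use the inequality of Freedman (1975) in the following form. A sum of $T$ martingale differences, each bounded by $U$ and of conditional variance at most $\sigma^2$, has absolute value $O(\sqrt{T\sigma^2\kappa}+U\kappa)$ except with probability $2^{-10\kappa}$.

### A.3 Information Inequalities

**Lemma A.2.** *Let $B\sim\mathrm{Bernoulli}(\theta)$, and let $Y$ have law $F_B$ given $B$. Then $I(B;Y)\ge2\theta(1-\theta)h^2(F_0,F_1)$.*

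*Proof.* Let $F$ be the law of $Y$. Since $\mathrm{KL}\ge2h^2$,

$$I(B;Y)\ge(1-\theta)\|\sqrt{F_0}-\sqrt F\|_2^2+\theta\|\sqrt{F_1}-\sqrt F\|_2^2\ge\theta(1-\theta)\|\sqrt{F_0}-\sqrt{F_1}\|_2^2.\qquad\square$$

**Lemma A.3.** *Let $P,F_0,F_1$ be distributions with $P\ge\lambda(F_0+F_1)$. Let $P'=P+\lambda\epsilon(F_0-F_1)$ with $0\le\epsilon\le1/2$. Then $\mathrm{KL}(P\|P')\le4\lambda\epsilon^2h^2(F_0,F_1)$.*

*Proof.* The function $y=P'/P-1$ satisfies $|y|\le1/2$ and $\mathbb E_Py=0$. Using $-\ln(1+y)\le-y+y^2$,

$$\mathrm{KL}(P\|P')\le\mathbb E_Py^2\le\lambda\epsilon^2\sum\frac{(F_0-F_1)^2}{F_0+F_1}\le2\lambda\epsilon^2\sum(\sqrt{F_0}-\sqrt{F_1})^2.\qquad\square$$

In a protocol on $g$ bits, the probability that the transcript on input $x$ begins with the rounds $\pi$ factors as

$$P_x(\pi)=\prod_ja_j(\pi,x_j). \tag{2}$$

Here $a_j(\pi,x_j)$ is the probability that player $j$'s coins are consistent with its messages in $\pi$. Consequently, the law of its next message depends only on $(\pi,x_j)$. If the input bits are independent, then the players' pairs (bit, next message) are independent given $\pi$.

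**Lemma A.4** (Jayram, 2009). *Every protocol on $g$ bits satisfies $h^2(\Pi(0),\Pi(x))\le4\sum_{j:x_j=1}h^2(\Pi(0),\Pi(e_j))$.*

*Proof.* We recall the argument. Let $\psi_S$ be the square root of the transcript law on the indicator vector of $S$. For disjoint $S,S'$, (2) gives $\|\psi_{S\cup S'}-\psi_\emptyset\|=\|\psi_S-\psi_{S'}\|$. So any $N$ disjoint sets satisfy

$$\sum_{i<i'}\|\psi_{S_i\cup S_{i'}}-\psi_\emptyset\|^2\le N\sum_i\|\psi_{S_i}-\psi_\emptyset\|^2 .$$

For even $N$, a random perfect matching contains each pair with probability $1/(N-1)$. Merging along some matching therefore increases $\sum_i\|\psi_{S_i}-\psi_\emptyset\|^2$ by a factor at most $N/(N-1)$. Start with the singletons in the support of $x$, padded with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. $\square$

## Appendix B Proofs

### B.1 Theorem 4.1

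**Lemma B.1.** *In $\mathrm{Union}(G,k,\mu)$, a query with at most $A\kappa\mu$ holders in $G$ is announced at most $6A\kappa\mu^{1/k}$ times, except with probability $k2^{-A\kappa}$.*

*Proof.* Let $\nu$ be the number of holders and $\theta_u=\mu^{u/k-1}$. All announcements of the query occur in one step. If $\nu\theta_{u-1}\le A\kappa$, which is true for $u=1$, then step $u$ makes at most $A\kappa\mu^{1/k}$ announcements in expectation, and the Chernoff bound applies. Otherwise the query survives step $u-1$ with probability at most $e^{-\nu\theta_{u-1}}\le 2^{-A\kappa}$. Sum over $u$. $\square$

*Proof of Theorem 4.1.* Condition on the past and on the current costs. A query at scale $v$ has at most $s$ holders. For finite $p$, its expected number of holders is also at most $\sum_j(l^t_{i,j}/v)^p\le v^{-p}$. So it has at most $A\kappa\mu_v$ holders, except with probability $2^{-A\kappa}$. Likewise there are at most $N_v$ queries at scale $v$, except with probability $2^{-A\kappa}$. By a union bound, these events and those of Lemma B.1 hold throughout, except with probability $(nsT)^{-4}$.

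Since $\min\{1,v^2\}\le\mu_v^{-2/p}$ and $v\ge R/48$,

$$n\rho_v=\tilde O(b\mu_v^{-2/p}),\qquad \mu_v=O(\min\{s,R^{-p}\}). \tag{3}$$

Each query and each announcement takes $O(\kappa)$ bits, and end-of-message markers take $\tilde O(s)$ bits a day. The daily cost of Union at scale $v$ is therefore

$$\tilde O(s+N_v\mu_v^{1/r})=\tilde O(s+b\mu_v^\alpha). \tag{4}$$

Summing over $2J$ scales and $T$ days gives the bound. The protocol never sends more than $\tilde O(nsT)$ bits, so the bound also holds in expectation. $\square$

### B.2 Theorem 4.2

We first check that Defer rarely discards anything. Fix the holders of all queries, a set $G$ with $|G|\le g$, and a server that holds more than $W$ queries not held in $G$. The expected number of draws among those queries exceeds $zW/N_v\ge2z/g$. So fewer than $z/g$ are drawn with probability at most $e^{-z/(4g)}=e^{-A\kappa g/4}$.

There are at most $(s+1)^{g+1}\le2^{2\kappa g}$ choices of the set and the server. Take a union bound over these, the scales and the days. Except with probability $(nsT)^{-4}$, whenever Step 2 stops, every server holds at most $W$ queries not held in $G$.

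Combine this with the events of Section B.1 and with Lemma B.1 for the new calls to Union. Except with probability $(nsT)^{-3}$, nothing is discarded and the daily cost of Defer is

$$\tilde O(s+N_v)\ \text{ if }N_v\le W,\qquad \tilde O\big(sg^2+N_vg^{1/(r-1)}\big)\ \text{ otherwise.} \tag{5}$$

Here we used $s^{1/d}\le2$.

In part (b), $N_v\le W$ at every scale. We always use Defer, and (5) gives the claim.

For part (a), if $\alpha\in\{0,1\}$ we always use Union and apply Theorem 4.1. Otherwise let $\mu_0=(b/M)^{1/(1-\alpha)}\ge1$. At scales with $\mu_v\le\mu_0$, Union costs $\tilde O(s+bm_*^\alpha)$ a day by (3) and (4). At scales with $\mu_v>\mu_0$ we have $\mu_0\le s$ and $\mu_0=O(m_*)$, so a daily cost of $\tilde O(s^3+b\mu_0^\alpha)$ suffices. There are three cases.

* **$W<2A\kappa+2$.** Then $M=\tilde O(1)$ and $b\mu_v^\alpha=M\mu_0^{1-\alpha}\mu_v^\alpha\le Ms$. Union costs $\tilde O(s)$.
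* **$W\ge2A\kappa+2$ and $N_v\le W$.** Defer costs $\tilde O(s+b)$.
* **$N_v>W\ge2A\kappa+2$.** Then $N_v\le12n\rho_v$ and $M=\tilde O(W)$, so (3) gives
 $$1<N_v/W=\tilde O\big(\mu_0^{1-\alpha}\mu_v^{-2/p}\big).$$
 If $r=1$, then $1-\alpha=2/p>0$, so $\mu_v=\tilde O(\mu_0)$ and Union suffices. If $r\ge2$, then $\mu_v>\mu_0$ gives $g=\tilde O(\mu_0^{1-1/r})=\tilde O(s)$. By (5), Defer costs $\tilde O(s^3+b\mu_0^{-2/p}\mu_0^{1/r})=\tilde O(s^3+b\mu_0^\alpha)$.

The draws and their reports have a fixed cost, and all other messages total at most $\tilde O(nsT)$ bits. So the bounds also hold in expectation. $\square$

### B.3 Theorem 5.1

**The estimator.** Condition on the past and on the costs of day $t$. A query for expert $i$ with threshold $\tau$ is positive with probability

$$f(\tau)=1-\exp(-(l_i^t/\tau)^p),$$

or $f(\tau)=\mathbf 1[l_i^t>\tau]$ if $p=\infty$. The function $f$ is nonincreasing and satisfies $f(\tau)\le\min\{1,\tau^{-2}\}$. Its integral over $(0,\infty)$ is $\Gamma(1-1/p)\,l_i^t$, and $\Gamma(1-1/p)\ge1$.

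The quantity $\Gamma(1-1/p)\,\mathbb E\hat l_i^t$ is a right-endpoint Riemann sum for $f$ on $[2^{-J},2^J]$ with mesh at most $2^{-J}$. The discretization and each of the two omitted tails lose at most $2^{-J}\le R/24$. Hence

$$l_i^t-R/8\le\mathbb E\hat l_i^t\le l_i^t. \tag{6}$$

The contributions of different scales are independent, so

$$\mathbb E(\hat l_i^t)^2\le1+\sum_v\frac{v^2f(v)}{\rho_v}\le\frac{3J}\rho=:\sigma^2,\qquad 0\le\hat l_i^t\le\sum_v\frac{\max\{v,1/v\}}\rho\le\frac{144}{R\rho}=:U.$$

Thus $T\sigma^2=O(T^2R^2/(A\kappa^2))$ and $U=O(TR/(A\kappa^3))$. Implied constants in this proof do not depend on $A$.

**Concentration.** Apply Freedman's inequality to $\sum_t\hat l_i^t$ for each $i$, to $\sum_t\langle w_t,\hat l^t\rangle$, and to $\sum_tl^t_{i_t}$. Each is within $O(TR/\sqrt A)$ of the sum of its conditional means.

The variable $Q_t=\sum_iw_t(i)(\hat l_i^t)^2$ lies in $[0,U^2]$. Its conditional mean is at most $\sigma^2$, so its conditional variance is at most $U^2\sigma^2$. One more application gives

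$$\sum_tQ_t\le T\sigma^2+U\cdot O(TR/\sqrt A)=O\big(T^2R^2/(A\kappa^2)\big).$$

These $n+3$ bounds hold, and nothing is discarded, with probability at least $1-(nsT)^{-2}$.

**Regret.** On this event, sum Lemma A.1 over the $d+1$ copies. Since $\eta=O(\kappa^2/(TR))$, every expert $i$ satisfies

$$\sum_t\langle w_t,\hat l^t\rangle-\sum_t\hat l_i^t\le\frac{(d+1)\ln n}\eta+\frac\eta2\sum_tQ_t\le\frac{TR}8+O\Big(\frac{TR}A\Big).$$

With (6) and the concentration bounds, this gives $\sum_t(l^t_{i_t}-l^t_i)\le TR/4+O(TR/\sqrt A)\le TR$. $\square$

### B.4 Theorem 5.5

Let $Q_u(\pi)=\mathbb E\,P_X(\pi)$ for $X\sim\mathrm{Bernoulli}(q_u)^{\otimes g}$. Define a protocol $\Pi'$ that follows $\Pi$ with one change. If after round $u\in[k-1]$ the transcript $\pi$ satisfies

$$Q_{u+1}(\pi)<P_0(\pi)/4,$$

then the protocol *halts*, and all later messages are blank. The rule depends only on the transcript, so $\Pi'$ is again a protocol on $g$ bits.

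Call a partial transcript *live* if no halt occurs during it or at its end. A live transcript of $u-1$ rounds has the same probabilities in $\Pi'$ as in $\Pi$, and satisfies $Q_u(\pi)\ge P_0(\pi)/4$. Put

$$\delta_u=\frac1g\sum_jh^2\big(\Pi'_{\le u}(0),\Pi'_{\le u}(e_j)\big),\qquad \phi_u=gq_{u+1}\delta_u,\qquad S=\sum_{u=1}^k\frac{q_{u+1}}{q_u}I_u .$$

Then $\phi_0=0$ and $\phi_k=\delta_k$.

**Step 1: progress in a round costs information.** Let $\Delta_j(\pi)\in[0,1]$ be the squared Hellinger distance between the laws of player $j$'s next message after $\pi$ on bits $0$ and $1$. The other players have the same next-message laws on inputs $0$ and $e_j$. So the formula $h^2=1-\sum\sqrt{PQ}$ gives

$$\delta_u-\delta_{u-1}=\frac1g\sum_j\sum_\pi\sqrt{P_0(\pi)P_{e_j}(\pi)}\;\Delta_j(\pi), \tag{7}$$

where $\pi$ ranges over live transcripts of $u-1$ rounds with $P_0(\pi)P_{e_j}(\pi)>0$. For each term, let $L=P_{e_j}(\pi)/P_0(\pi)$.

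If $L\notin[1/4,4]$, then $\sqrt L\le2(1-\sqrt L)^2$. The term is then at most $2(\sqrt{P_0(\pi)}-\sqrt{P_{e_j}(\pi)})^2$. All such terms contribute at most $4\delta_{u-1}$ to (7).

Now let $L\in[1/4,4]$ and $q=q_u$. By (2), under input density $q$ the posterior probability of $X_j=1$ given $\pi$ is $\theta=qL/(1-q+qL)$. Since $q\le1/10$,

$$\theta(1-\theta)=\frac{q(1-q)L}{(1-q+qL)^2}\ge\frac{0.9\,q\cdot\sqrt L/2}{1.69}\ge\frac{q\sqrt L}4 .$$

Let $I_j(\pi)$ be the information that player $j$'s next message carries about $X_j$ given $\pi$, under this density. Lemma A.2 gives $I_j(\pi)\ge q\sqrt L\,\Delta_j(\pi)/2$. As $\pi$ is live, the term is

$$P_0(\pi)\sqrt L\,\Delta_j(\pi)\le8\,Q_u(\pi)I_j(\pi)/q .$$

By conditional independence of the players, $\sum_jI_j(\pi)=I(X;\Pi_u\mid\Pi_{<u}=\pi)$. So these terms contribute at most $8I_u/(gq_u)$ to (7).

We conclude that $\delta_u\le5\delta_{u-1}+8I_u/(gq_u)$. Multiplying by $gq_{u+1}$ and using $q_{u+1}\le q_u/10$ gives $\phi_u\le\frac12\phi_{u-1}+8\frac{q_{u+1}}{q_u}I_u$. Therefore

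$$\sum_{u=1}^k\phi_u\le16S. \tag{8}$$

**Step 2: halting is unlikely.** Let $\beta_u$ be the probability, on input $0$, that $\Pi'$ halts right after round $u$. Every transcript at which this happens satisfies $(\sqrt{P_0}-\sqrt{Q_{u+1}})^2\ge P_0/4$. Take $X\sim\mathrm{Bernoulli}(q_{u+1})^{\otimes g}$. By convexity of $h^2$, and by Lemma A.4 applied to the first $u$ rounds of $\Pi'$,

$$\beta_u\le8\,\mathbb E_X\,h^2\big(\Pi'_{\le u}(0),\Pi'_{\le u}(X)\big)\le32\,q_{u+1}g\,\delta_u=32\phi_u. \tag{9}$$

**Step 3: removing the halting rule.** Complete transcripts without a halt have the same probabilities in $\Pi$ and $\Pi'$. Hence

$$h^2(\Pi(0),\Pi(e_j))\le h^2(\Pi'(0),\Pi'(e_j))+\sum_{\pi}\sqrt{P_0(\pi)P_{e_j}(\pi)},$$

where $\pi$ ranges over the partial transcripts at which $\Pi'$ halts. Since $\sqrt{xy}\le\frac32x+\frac12(\sqrt x-\sqrt y)^2$, the sum is at most $\frac32\sum_u\beta_u+h^2(\Pi'(0),\Pi'(e_j))$. Averaging over $j$ and using (9) and (8),

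$$\frac1g\sum_jh^2(\Pi(0),\Pi(e_j))\le2\phi_k+48\sum_{u<k}\phi_u\le768S.\qquad\square$$

### B.5 Theorem 5.2

We use two families $\mathbb P_0,\dots,\mathbb P_n$ of random streams. In both, the days are i.i.d., and under $\mathbb P_i$ with $i\ge1$ the mean cost of expert $i$ is exactly $12R$ below that of every other expert.

Let $Y_0$ contain all coins of all parties. Let $Y_t$ contain the expert $i_t$, the messages of day $t$, and all strings stored at the end of that day. In the second family, $Y_t$ also contains the type of the day, defined below. Given $Y_{<t}=y$, the protocol on day $t$ is deterministic.

Under $\mathbb P_0$, let $C_t(y)$ be the expected number of bits that the servers send on day $t$ given $Y_{<t}=y$. Then $\sum_t\mathbb E_0C_t\le C$. Put

$$\mathcal K_t(y)=\sum_{i=1}^n\mathrm{KL}\big(\mathbb P_0(Y_t\mid y)\,\|\,\mathbb P_i(Y_t\mid y)\big).$$

**Lemma B.2.** $\sum_t\mathbb E_0\mathcal K_t\ge n/35$.

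*Proof.* Let $T_i$ count the days with $i_t=i$. Under $\mathbb P_i$,

$$\sum_t(l^t_{i_t}-l^t_i)=12R(T-T_i)+\xi,$$

where $\xi$ is a sum of martingale differences with $\mathbb E\xi^2\le T$. If the regret is at most $R$ and $T_i\le T/2$, then $\xi\le-5RT$. This has probability at most $1/(25R^2T)\le1/25$. So $\mathbb P_i[T_i>T/2]\ge0.62$.

These $n$ events are disjoint, so their average probability under $\mathbb P_0$ is at most $1/2$. The laws of $(Y_0,\dots,Y_T)$ under $\mathbb P_0$ and $\mathbb P_i$ thus have average total variation distance at least $0.12$. By the inequalities of Pinsker and Jensen, their average KL divergence is at least $2(0.12)^2>1/35$. Now apply the chain rule. $\square$

The first family recovers the $\Omega(n/R^2)$ bound of Jia et al. in the form that we need.

**Lemma B.3.** $C+TM=\Omega(n/R^2)$.

*Proof.* Only server 1 has nonzero costs, and they are independent bits $X_1,\dots,X_n$. All are fair, except that under $\mathbb P_i$ the bit $X_i$ has mean $(1-\epsilon)/2$, where $\epsilon=24R$.

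Given $y$, the record $Y_t$ is determined by the tuple $\Pi$ of server 1's messages and its new stored string. Lemmas A.3 and A.2 with $\lambda=\theta=1/2$ bound the $i$-th divergence by $4\epsilon^2I(X_i;\Pi)$, computed under $\mathbb P_0$. By independence, $\sum_iI(X_i;\Pi)\le H(\Pi)\le C_t(y)+M$. Lemma B.2 gives $n/35\le4\epsilon^2(C+TM)$. $\square$

**Lemma B.4.** *Let $K\ge10$ be an integer, $g=1000K^{r-1}$ and $a=(Kg)^{-1/p}$. Suppose that $Kg\le s$ and $\epsilon:=96R/a\le1/2$. Then $C+TKgM=\Omega\big(\frac{nKa^2}{rR^2}\big)$.*

*Proof.* **The streams.** Set

$$q_1=\frac1{10},\qquad q_u=\frac{1}{100K^{u-2}}\quad(2\le u\le r+1),\qquad q_{r+2}=\frac1g .$$

The ratio $q_{u+1}/q_u$ is $1/10$ for $u\in\{1,r+1\}$, and is $1/K$ for $2\le u\le r$.

A *column* in $\{0,1\}^g$ is generated by first drawing a label.

| Label | Probability | Column |
|---|---|---|
| zero | $1/4$ | $0$ |
| unit $j$, for $j\in[g]$ | $1/(4g)$ each | $e_j$ |
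| level $u$, for $u\in[r+1]$ | $1/(2(r+1))$ each | $\mathrm{Bernoulli}(q_u)^{\otimes g}$ |

Given the label, the entries of a column are independent. A *block* consists of $n$ independent columns $X_1,\dots,X_n$, one for each expert, with labels $D=(D_1,\dots,D_n)$. In an *$i$-planted block*, the label $D_i$ is instead zero with probability $(1+\epsilon)/4$ and unit $j$ with probability $(1-\epsilon)/(4g)$.

Form $K$ groups of $g$ servers. All remaining servers always have zero costs. When a group receives a block, its $j$-th server has cost $aX_{i,j}$ for expert $i$. The *type* of each day is drawn as follows.

* With probability $1/2$ the day is *dense*, and every group receives an independent unplanted block.
* With probability $1/2$ it is *sparse with active group $G$*, where $G$ is uniform. This group receives a block, and all other costs are zero. The block is unplanted under $\mathbb P_0$ and $i$-planted under $\mathbb P_i$.

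Every aggregate cost is at most $a(Kg)^{1/p}=1$. Planting lowers the mean cost of expert $i$ by $\frac12\cdot\frac\epsilon4\cdot a=12R$, as required.

**One sparse day.** Fix $Y_{<t}=y$. The type has the same law under all the $\mathbb P_i$, and dense days contribute nothing to $\mathcal K_t(y)$. So fix a sparse day with active group $G$.

For $u\le r$, let $\Pi_u$ be the round-$u$ messages of $G$. Let $\Pi_{r+1}$ be the strings that $G$ stores. The other servers have zero costs and known memory. Their messages, their new stored strings and the coordinator's messages are therefore determined by the earlier messages of $G$. Thus $\Pi$ is an $(r+1)$-round protocol among the members of $G$, and it determines $Y_t$. Information and entropy below are computed under $\mathbb P_0$, given $y$ and this type.

Let $Z_i$ consist of the columns $X_{<i}$ and all labels other than $D_i$. It is independent of $(X_i,D_i)$, and has the same law under $\mathbb P_0$ and $\mathbb P_i$. Given $Z_i=z$, each server can generate its entries of $X_{>i}$ with private coins. This turns $\Pi$ into a protocol $\Pi^z$ on the $g$ bits of $X_i$.

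Apply Lemma A.3 with $\lambda=1/4$, $F_0=\Pi^z(0)$ and $F_1=\frac1g\sum_j\Pi^z(e_j)$. Convexity of KL and of $h^2$, followed by Theorem 5.5, gives

$$\begin{aligned}
\mathrm{KL}\big(\mathbb P_0(\Pi)\|\mathbb P_i(\Pi)\big)&\le\epsilon^2\,\mathbb E_z\,\frac1g\sum_jh^2\big(\Pi^z(0),\Pi^z(e_j)\big)\\
&\le768\,\epsilon^2\sum_{u=1}^{r+1}\frac{q_{u+1}}{q_u}\,I(X_i;\Pi_u\mid\Pi_{<u},Z_i,\,D_i=\text{level }u)\\
&\le1536(r+1)\,\epsilon^2\sum_{u=1}^{r+1}\frac{q_{u+1}}{q_u}\,I(X_i;\Pi_u\mid\Pi_{<u},X_{<i},D).
\end{aligned}$$

The last step uses that each level has probability $1/(2(r+1))$. By the chain rule,

$$\sum_iI(X_i;\Pi_u\mid\Pi_{<u},X_{<i},D)=I(X;\Pi_u\mid\Pi_{<u},D)\le H(\Pi_u\mid\Pi_{<u}).$$

Let $H_u$ be the average of $H(\Pi_u\mid\Pi_{<u})$ over the $K$ choices of $G$. Since a day is sparse with probability $1/2$,

$$\mathcal K_t(y)\le768(r+1)\,\epsilon^2\Big(\frac{H_1}{10}+\frac1K\sum_{u=2}^rH_u+\frac{H_{r+1}}{10}\Big). \tag{10}$$

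**The three entropy terms.** The stored strings give $H_{r+1}\le gM$.

The entropy of a prefix-free message is at most its expected length. Sparse days have probability $1/2$, so $\sum_{u=2}^rH_u\le2C_t(y)$.

A server's first message depends only on $y$ and its own costs. A group's costs have the same law on a dense day as on a sparse day when that group is active. So $KH_1$ is at most the expected total length of the first-round messages on a dense day, which is at most $2C_t(y)$.

Substituting into (10),

$$\mathcal K_t(y)\le768(r+1)\,\epsilon^2\Big(\frac{3C_t(y)}K+gM\Big).$$

Lemma B.2 now gives $n/35\le768(r+1)(96R/a)^2(3C/K+TgM)$, which is the claim. $\square$

*Proof of Theorem 5.2.* Let $\gamma=192^{-p}/1000$ for finite $p$, and $\gamma=1/1000$ for $p=\infty$. Put $K=\lfloor\gamma m^{1/r}\rfloor$. If $\alpha=0$ or $K<10$, then $m^\alpha\le10/\gamma$ and Lemma B.3 suffices.

Otherwise $Kg=1000K^r\le1000\gamma m\le m\le s$. For finite $p$ we get $\epsilon\le96Rm^{1/p}/192\le1/2$. For $p=\infty$ we have $\epsilon=96R\le1/2$. So Lemma B.4 applies. Since $p\ge2$ and $0<r\alpha\le1$,

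$$Ka^2=1000^{-2/p}K^{r\alpha}\ge\frac1{1000}\Big(\frac{\gamma m^{1/r}}2\Big)^{r\alpha}\ge\frac{\gamma}{2000}\,m^\alpha .$$

Hence $C+TmM=\Omega(nm^\alpha/(rR^2))$. Together with Lemma B.3, this proves the theorem. $\square$

### B.6 Corollaries 5.3 and 5.4

*Proof of Corollary 5.3.* Recall that $n/R^2=Tb$. Taking $m=1$ in Theorem 5.2 gives $C\ge cTb/2$. This suffices whenever $m_*^\alpha=O(1)$, and in particular if $\alpha=0$ or $r>\log_2s$. If $\alpha=1$, then $r=1$ and $p=\infty$, and taking $m=s$ gives $C\ge cTbs/2$.

In the remaining cases, let $\theta=(c/(2r))^{1/(1-\alpha)}$ and $m=\theta m_*$. The exponent $\alpha/(1-\alpha)$ equals $p/2-1$ for $r=1$ and is at most $1/(r-1)$ for $r\ge2$. So $\theta^\alpha=\Omega(1)$. If $m<1$, then $m_*^\alpha=O(1)$ and we are done. Otherwise $m^{1-\alpha}M\le cb/(2r)$, and Theorem 5.2 gives

$$C\ge\frac{cTb\,m^\alpha}{2r}=\Omega\Big(\frac{n\,m_*^\alpha}{R^2\log s}\Big).$$

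If $b\ge s^3$, Theorems 4.1, 4.2 and 5.1 match this bound. If $b\ge s$ and $M=O(b/s)$, then $m_*=\Theta(\min\{s,R^{-p}\})$, and Theorems 4.1 and 5.1 match it. $\square$

*Proof of Corollary 5.4.* The hypotheses give $Ts\le n/R^2$, $\kappa=O(\log s)$ and $s^{\min\{1,\zeta\}}\le m_*\le s$. They also give $M\le cb/2$ for large $s$. By Corollary 5.3 and Theorems 4.1 and 5.1, communication $\tilde O(n/R^2+Ts)$ is achievable exactly when $\alpha=O(\log\log s/\log s)$.

For fixed finite $p$, the exponent $\alpha$ takes finitely many values, so the condition means $\alpha=0$, that is, $r\ge p/2$. For $p=\infty$ we have $\alpha=1/r$, and the condition means $r=\Omega(\log s/\log\log s)$. $\square$
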